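# The Optimal Gap Exponent of Semidefinite Relaxations for the Nonnegative Quadratic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study relaxations of the quadratic knapsack problem with $n$ items and nonnegative costs, whose constraints may depend on the weights and the capacity but not on the costs. At polynomial size, the optimal exponent of the worst case integrality gap is $1/4$ for semidefinite relaxations and $1/2$ for linear ones. The main result is the semidefinite upper bound. For arbitrary weights and every fixed $\varepsilon>0$, raising the knapsack constraint to a constant power gives an explicit relaxation of polynomial size and gap $O(n^{1/4+\varepsilon})$. The matching lower bounds hold already for unit weights and for all sizes up to $\exp(n^{o(1)})$.

**Key words:** Quadratic knapsack problem, semidefinite programming, integrality gap, sums of squares, extended formulations, densest subgraph.

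## 1 Introduction

Helmberg, Rendl and Weismantel [12] proposed semidefinite relaxations for the quadratic knapsack problem because linear programming performs poorly on it. They ordered several representations of the knapsack constraint by dominance and tested them numerically. Their work leads to two questions. How strong can a semidefinite relaxation of moderate size be? Is it stronger than every linear relaxation of moderate size? For nonnegative costs we answer both by determining the exponents of the worst case gaps.

The data are a set of items $N=\{1,\dots,n\}$ with $n\ge2$, a capacity $b$, weights $0<a_i\le b$, and a symmetric matrix $C$ with nonnegative entries. We write $\mathrm{opt}(C)$ for the value of

$$\text{(QK)}\qquad \text{Maximize } x^\top Cx\quad\text{subject to } a^\top x\le b,\quad x\in\{0,1\}^n .$$

The test problems of [12] have nonnegative costs, whereas negative entries would allow one to encode the stable set problem. With unit weights and an adjacency matrix $C$, (QK) is the densest subgraph problem with a bound on the number of vertices.

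A *relaxation* is a convex set $K$ that contains $xx^\top$ for every feasible $x$. It may depend on $a$ and $b$ in any way, but not on $C$. It is *semidefinite of size $r$* if it is an affine image of an affine section of the cone of positive semidefinite $r\times r$ matrices. It is *linear of size $r$* if these matrices can be taken diagonal. Its *gap* is the least $\gamma$ such that $\mathrm{tr}(CY)\le\gamma\,\mathrm{opt}(C)$ for all $Y\in K$ and all nonnegative $C$.

Our results are listed below. The upper bounds hold for all weights and capacities. The lower bounds hold for unit weights and a capacity of order $\sqrt n$. All implied constants are absolute.

| Relaxation | Gap | Statement |
|---|---|---|
| basic linear | $O(n^{1/2}\log n)$ | Proposition 3.3 |
| every linear one of size $r$ | $\Omega(n^{1/2}/\log^3(rn))$ | Theorem 5.1 |
| basic semidefinite | $O(n^{1/3}\log n)$ | Proposition 3.3 |
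| **power representation, size $n^{O(t)}$** | $O(n^{1/4+1/(4t)}\log n)$ | **Theorem 4.6** |
| every semidefinite one of size $r$ | $\Omega(n^{1/4}/\log^3(rn))$ | Theorem 5.3 |

The exponent $1/4$ is known from the densest subgraph algorithm of Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan [2]. Taylor [19] used that algorithm to approximate (QK) within $O(n^{2/5+\varepsilon})$. The linear programs in [2] are not relaxations in our sense. They lift minimum degree constraints that contain the input graph and a guess of the optimum; see [3, Section 2.2]. Theorem 5.1 shows that linear programs cannot do without this dependence on the costs. We know of no earlier proof, even for unit weights, that a relaxation of polynomial size reaches the exponent $1/4$.

Our analysis takes from [2] the idea of alternately intersecting and expanding neighborhoods. Without degree constraints, however, the lower bounds on tree counts used there are unavailable. Already the counting inequality for paths of length three has no sum of squares proof in the graph algebra [4]. We therefore work with squares of walk counts and bound them by three recursions.

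In the other direction, Jones, Potechin, Rajendran and Xu [13] proved an $n^{1/4-\varepsilon}$ lower bound for the sum of squares hierarchy on the densest subgraph problem. Lower bounds for arbitrary semidefinite relaxations go back to Lee, Raghavendra and Steurer [16]. Theorem 5.3 adapts the recent noise method of Kothari and Lin [14] and Pelleriti and Pokutta [18] to sparse random graphs.

Section 2 defines the relaxations. Section 3 reduces arbitrary weights and costs to a normal form. Section 4 proves the main theorem, and Section 5 proves the lower bounds.

## 2 Semidefinite Relaxations

**The Basic Relaxations.**

Let the symmetric matrix $Y$ model $xx^\top$, and let $y$ be its diagonal. The basic linear relaxation is

$$\text{(LQK)}\qquad\begin{aligned}&0\le y_{ij}\le y_i\le1,\qquad a^\top y\le b,\\ &\textstyle\sum_j a_jy_{ij}\le b\,y_i\quad\text{for all } i,\\ &y_{ij}=0\quad\text{for all } i\ne j \text{ with } a_i+a_j>b .\end{aligned}$$

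These constraints imply the *square representation* $a^\top Ya\le b^2$ of [12]. The basic semidefinite relaxation is (LQK) together with $Y\succeq0$. It contains the relaxation used in the computations of [12], namely (SQK3) with the triangle inequalities and the equations in the last line above.

**The Power Representation.**

We regard polynomials as functions on $\{0,1\}^n$. Let $\Sigma_d$ be the closed cone of sums of squares of polynomials of degree at most $d$. We have $\Sigma_d\cdot\Sigma_{d'}\subseteq\Sigma_{d+d'}$. A polynomial of degree $d$ with values in $\{0,1\}$ is its own square and so lies in $\Sigma_d$.

For $d\ge2$ the variable of our relaxation is a linear functional $\tilde E$ on the polynomials of degree at most $2d$, and $y_{ij}=\tilde E\,x_ix_j$:

$$(\text{PQK}_d)\qquad\begin{aligned}&\tilde E\,1=1,\qquad \tilde E\,p\ge0\quad\text{for all } p\in\Sigma_d,\\ &\tilde E\,(a^\top x)^{2d}\le b^{2d},\\ &Y\text{ satisfies the last two lines of (LQK).}\end{aligned}$$

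This is a semidefinite relaxation of size $n^{O(d)}$, since the first line says that the moment matrix of order $d$ is positive semidefinite. The second line is a single linear inequality which generalizes the square representation. All constraints follow from Lasserre's relaxation [15] of order $d+1$, so our upper bound applies to that hierarchy as well.

**Lemma 2.1** *If $\tilde E$ is feasible for $(\mathrm{PQK}_d)$, then $\tilde E(a^\top x)^j\le b^j$ for $0\le j\le 2d$, and $Y$ is feasible for (LQK).*

**Proof.** Put $h_j=\tilde E(a^\top x/b)^j$. Nonnegativity on squares gives $2h_{i+j}\le h_{2i}+h_{2j}$ for $i,j\le d$. So $h_0,h_2,\dots,h_{2d}$ is a convex sequence whose end terms are at most one. Hence all even terms, and then all odd terms, are at most one. Finally, $x_ix_j$, $x_i(1-x_j)$ and $1-x_i$ lie in $\Sigma_2$. ■

## 3 Reduction to Sparse Kernels

**Sparse Kernels.**

For a number $k$ with $2\le k\le n$ put

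$$V=\{u\in N: a_u\le b/k\},\qquad \mu_u=ka_u/b\in(0,1],\qquad D=n/k .$$

We view $\mu$ as a measure on $V$. Then $\mu(V)\le n$, and a subset of $V$ is feasible exactly if its measure is at most $k$. For a nonnegative vector $w$ let $|w|=\sum_u\mu_uw_u$, and let

$$W(\sigma)=\{w\in[0,1]^V:|w|\le\sigma\}.$$

We denote row $u$ of a matrix $M$ by $M_u$. A *splitting of $M$ for $w$* is a decomposition $M=R+B$ into nonnegative matrices with

$$|R_u|\le1\quad\text{for all }u,\qquad \sum_u\mu_uw_uB_{uv}\le1\quad\text{for all }v. \tag{1}$$

If $0\le M'\le M$ entrywise, then $M'$ inherits a splitting, with second part $\min(M',B)$.

**Definition 3.1** *A sparse kernel is a symmetric matrix $A\in[0,1]^{V\times V}$ that satisfies $|A_u|\le D$ for all $u$ and has a splitting for every $w\in W(k)$.*

For $w\in W(\sigma)$ with $\sigma\ge k$ we use the splitting for $kw/\sigma$. It satisfies

$$|R_u|\le1,\qquad \sum_u\mu_uw_uB_{uv}\le\sigma/k. \tag{2}$$

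Given $Y$ feasible for (LQK), put $\mathrm{val}(M)=\sum_{u,v\in V}\mu_u\mu_vM_{uv}y_{uv}$. Since $y_{uv}\le y_u$ and $\sum_u\mu_uy_u\le k$, every nonnegative $M$ satisfies

$$\mathrm{val}(M)\le k\max_u|M_u|. \tag{3}$$

The next lemma groups the items by weight, as in [19], and then removes the part of the costs that (LQK) already controls.

**Lemma 3.2** *Let $Y$ be feasible for (LQK) and let $\gamma\ge1$. Suppose that $\mathrm{val}(A)\le\gamma k$ for every $k\in[2,n]$ and every sparse kernel $A$. Then $\mathrm{tr}(CY)=O(\gamma\log n)\,\mathrm{opt}(C)$ for every nonnegative $C$.*

**Proof.** Write $\mathrm{opt}=\mathrm{opt}(C)$. If $\mathrm{opt}=0$ then $\mathrm{tr}(CY)=0$, so assume $\mathrm{opt}>0$.

*Step 1: weight classes.* If every item fits, the fractional optimum of a linear knapsack problem is at most twice the integral one. Hence the diagonal of $C$ contributes at most $2\,\mathrm{opt}$.

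If $y_i>0$, then $(y_{ij}/y_i)_{j\ne i}$ is a fractional solution for the capacity $b-a_i$, supported on items that fit. Thus $\sum_{j\ne i}c_{ij}y_{ij}\le 2y_i\,\mathrm{opt}$. The $y_i$ with $a_i>b/2$ sum to at most two, so the pairs containing such an item contribute $O(\mathrm{opt})$. The items of weight at most $b/n$ form a feasible set, so the pairs among them contribute at most $\mathrm{opt}$.

Every other pair $u\neq v$ satisfies $b/(2k)<\max(a_u,a_v)\le b/k$ for a power of two $k\in[2,n]$. Fix $k$, and let $c$ be the matrix on $V$ that keeps only these entries of $C$. It suffices to show that $c$ contributes $O(\gamma)\,\mathrm{opt}$.

*Step 2: removing a dense set.* Write $c(U,U')=\sum_{u\in U,v\in U'}c_{uv}$. A set $U\subseteq V$ with $\mu(U)\le6k$ can be cut into $O(1)$ parts of weight at most $b/2$, and the union of any two parts is feasible. Hence there is a positive $\omega=O(\mathrm{opt}/k)$ with $c(U,U)\le\omega k$ for all such $U$.

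Let $X$ be inclusionwise maximal with $\mu(X)\le k$ and $c(X,X)\ge\omega\mu(X)$. It may be empty. Obtain $c'$ from $c$ by setting the rows and columns of $X$ to zero. Then

$$c'(U,U)\le\omega\mu(U)\qquad\text{whenever }\mu(U)\le5k. \tag{4}$$

Otherwise $X'=X\cup U$ would satisfy $\omega\mu(X')\le c(X',X')\le\omega k$, contrary to maximality.

A vertex of $W(k)$ has at most one fractional coordinate. So every $w\in W(k)$ is dominated by a convex combination of incidence vectors of sets of measure at most $2k$. Applying this to $y$ shows that $c-c'$ contributes at most $2\sum_vc(X,v)y_v\le2\omega k$.

*Step 3: splittings.* Put $A^0_{uv}=c'_{uv}/(4\omega\mu_u\mu_v)$. We claim that $A^0$ has a splitting for every $w\in W(k)$, with $1/2$ in place of $1$ in (1).

First let $w$ be the incidence vector of a set $S$ with $\mu(S)\le2k$. Put $H=\{v:c'(S,v)>2\omega\mu_v\}$. If $\mu(H)>2k$, choose $H'\subseteq H$ with $2k<\mu(H')\le3k$. Then (4) gives

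$$2\omega\mu(H')<c'(S,H')\le\omega(\mu(S)+\mu(H')),$$

which is impossible. So $U=S\cup H$ has measure at most $4k$.

By (4), every nonempty $U'\subseteq U$ contains some $u$ with $c'(u,U')\le\omega\mu_u$. Order $U$ by removing such elements one at a time. Let $R^S$ keep the entries $A^0_{uv}$ with $u,v\in U$ and $v$ later than $u$, and let $B^S=A^0-R^S$. Then $|R^S_u|\le1/4$. The sum $\sum_{u\in S}\mu_uB^S_{uv}$ is at most $1/2$ for $v\notin H$. For $v\in H$ it is at most $1/4$, since only elements later than $v$ occur.

In general we have $w\le\bar w=\sum_S\lambda_S\mathbf 1_S$ for a convex combination of such sets. Take $R_u=\sum_{S\ni u}\lambda_SR_u^S/\bar w_u$, and $R_u=0$ if $\bar w_u=0$. Then $B=A^0-R$ satisfies $\bar w_uB_u=\sum_{S\ni u}\lambda_SB^S_u$, and the claim follows.

*Step 4: truncation.* Let $R'_{uv}=\max(A^0_{uv}-1,0)$ if $\mu_u>1/2$, and $R'_{uv}=0$ otherwise. For $\mu_u>1/2$, the splitting for the $u$-th unit vector has $B_{uv}\le1$ for all $v$. Therefore $|R'_u|\le1$.

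Now let $A^0=R+B$ be the splitting for the constant vector $\mathbf 1/D\in W(k)$, and put

$$A_{uv}=\min(1,B_{uv},B_{vu}).$$

Then $|A_v|\le\sum_u\mu_uB_{uv}\le D$ and $A\le A^0$, so $A$ is a sparse kernel. Every nonzero entry of $A^0$ has an index of measure greater than $1/2$. Hence $A^0-A\le R+R^\top+R'+R'^\top$. By (3), the contribution of $c'$ is

$$4\omega\,\mathrm{val}(A^0)\le4\omega(\gamma+4)k=O(\gamma)\,\mathrm{opt}. \qquad ■$$

**Comparison of the Basic Relaxations.**

For unit weights the exponent $1/3$ is familiar from [9, 10]. The following argument is a version of the count of walks of length two in [9].

**Proposition 3.3** *The gap of (LQK) is $O(n^{1/2}\log n)$. With the additional constraint $Y\succeq0$ it is $O(n^{1/3}\log n)$.*

**Proof.** Let $A$ be a sparse kernel. The square representation gives $\sum\mu_u\mu_vy_{uv}\le k^2$. Together with (3) this yields $\mathrm{val}(A)\le k\min(k,D)\le k\sqrt n$.

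If $Y\succeq0$, the Cauchy–Schwarz inequality for its Gram vectors gives

$$\mathrm{val}(A)^2\le k\sum_{u,v,h}\mu_u\mu_v\mu_hA_{uv}A_{uh}y_{vh}.$$

For each $v$ write $A_{uh}=R^v_{uh}+B^v_{uh}$, using (2) for $w=A_v$ and $\sigma=\max(k,D)$. Since $y_{vh}\le y_v$, the terms with $R^v$ sum to at most $kD$. The terms with $B^v$ sum to at most $(\sigma/k)k^2$. So $\mathrm{val}(A)^2\le2k^2\max(k,D)$. Multiplying by the first bound gives $\mathrm{val}(A)^3\le2nk^3$. Lemma 3.2 completes the proof. ■

## 4 The Strength of the Power Representation

Fix $k$ and a sparse kernel $A$. Squared counts of walks of length $s$ in a graph of average degree $\rho$ grow at least like $\rho^{2s}$. We will certify by sums of squares that, within a feasible set, they grow at most like $(6\sqrt n)^s$.

The basic step costs a factor $O(k)$ and multiplies the measure $\sigma$ of the set of starting points by $D/k$. Relative to $\sqrt\sigma$, its cost is of order $k\sqrt{D/k}=\sqrt n$. The step is valid only for $k\le\sigma\le k^2$, so further arguments are needed at the ends of this range.

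**Counting Walks.**

Put $\nu_u=\mu_ux_u$ and $\kappa=1+a^\top x/b$. The polynomials $\nu_u$, $\mu_u-\nu_u$, $\kappa-1$ and $k\kappa-\sum_{u\in V}\nu_u$ lie in $\Sigma_1$. For a family $f=(f_u)_{u\in V}$ of polynomials define

$$M[f]_u=\sum_vM_{uv}\nu_vf_v,\qquad \|f\|_w^2=\sum_uw_u\nu_uf_u^2 .$$

The walk counts are $f^0=\mathbf 1$ and $f^{s+1}=A[f^s]$. Each $f^s_u$ has degree at most $s$. Let $\varphi_s^d(\sigma)$ be the least $\alpha\ge0$ such that

$$\alpha\kappa^d-\|f^s\|_w^2\in\Sigma_d\qquad\text{for all }w\in W(\sigma).$$

This quantity is nondecreasing in $\sigma$ and nonincreasing in $d$. Moreover,

$$\varphi^d_0(\sigma)\le k\quad(d\ge1),\qquad \varphi_s^d(\lambda\sigma)\le\lambda\,\varphi_s^d(\sigma)\quad(\lambda\ge1). \tag{5}$$

We write $p\preccurlyeq q$ if $q-p$ is a sum of squares. We use three rules.

(i) In a product of factors $\nu_u$ and a square, replacing any $\nu_u$ by $\mu_u$ increases the product with respect to $\preccurlyeq$.

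(ii) If the $\pi_i$ are nonnegative multiples of monomials, then $(\sum\pi_if_i)^2\preccurlyeq(\sum\pi_i)(\sum\pi_if_i^2)$. The difference is $\frac12\sum\pi_i\pi_j(f_i-f_j)^2$. In particular, for nonnegative $M$,

$$M[f]_u^2\ \preccurlyeq\ M[\mathbf 1]_u\,\|f\|^2_{M_u}\ \preccurlyeq\ |M_u|\,\|f\|^2_{M_u}. \tag{6}$$

(iii) If $\alpha\ge0$ and $\alpha\kappa^d-p_h\in\Sigma_d$ for all $h\in V$, then $k\alpha\kappa^{d+1}-\sum_h\nu_hp_h\in\Sigma_{d+1}$. Indeed, this polynomial equals $\sum_h\nu_h(\alpha\kappa^d-p_h)+\alpha\kappa^d(k\kappa-\sum_h\nu_h)$.

In the next three lemmas we assume $d\ge s+5$ and write $f=f^s$. The elementary steps in their proofs, including (i) and (ii), use squares of polynomials of degree at most $s+5$. Hence all resulting certificates lie in $\Sigma_{d+1}$.

**Lemma 4.1** *For $k\le\sigma\le k^2$ we have $\varphi_{s+1}^{d+1}(\sigma)\le6k\,\varphi_s^d(\sigma D/k)$.*

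**Proof.** Let $w\in W(\sigma)$ and write $A=R+B$ as in (2). Then $\|A[f]\|_w^2\preccurlyeq2\|R[f]\|_w^2+2\|B[f]\|_w^2$. By (6),

$$\|R[f]\|_w^2\preccurlyeq\sum_u\nu_u\|f\|^2_{R_u},\qquad R_u\in W(1). \tag{7}$$

For each $v$, the vector $w^v=(w_uB_{uv})_{u\in V}$ lies in $W(\sigma/k)\subseteq W(k)$. Let $B=R^v+B^v$ be a splitting for $w^v$. By (6),

$$\|B[f]\|_w^2\preccurlyeq\sum_{u,v,h}w_u\nu_u\,B_{uv}\nu_vf_v^2\,(R^v_{uh}+B^v_{uh})\,\nu_h .$$

In the terms with $R^v$ we replace $\nu_h$ by $\mu_h$ and sum over $h$. In the terms with $B^v$ we replace $\nu_u$ by $\mu_u$ and sum over $u$. This gives

$$\|B[f]\|_w^2\preccurlyeq\sum_u\nu_u\|f\|^2_{A_u}+\sum_h\nu_h\|f\|^2_{z^h},\qquad z^h_v=\sum_u\mu_uw^v_uB^v_{uh}. \tag{8}$$

By (1) we have $z^h_v\le1$. Since $B^v\le B$, we also have

$$|z^h|\le\sum_u\mu_uw_uB_{uh}|B_u|\le\sigma D/k .$$

Thus $R_u$, $A_u$ and $z^h$ all lie in $W(\sigma D/k)$. Now apply (iii) to the three sums in (7) and (8). ■

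The second recursion passes from large starting sets to small ones.

**Lemma 4.2** *For $\sigma\ge k$ we have*

$$\varphi_{s+1}^{d+1}(\sigma)\le k\,\varphi_s^d(1)+2\sqrt{\sigma\,\varphi_s^d(n)\,\varphi_{s+1}^d(\sigma/k)} .$$

**Proof.** Let $w\in W(\sigma)$ and $g=f^{s+1}$. Define $R$, $B$ and $w^h\in W(\sigma/k)$ as before. For every $\lambda>0$,

$$\begin{aligned}2\|g\|_w^2&=2\sum_uw_u\nu_u\,g_u\,R[f]_u+2\sum_{u,h}w_u\nu_uB_{uh}\nu_h\,g_uf_h\\ &\preccurlyeq\|g\|_w^2+\|R[f]\|_w^2+\lambda\sum_h\nu_h\|g\|^2_{w^h}+\frac{\sigma}{\lambda k}\|f\|_{\mathbf 1}^2 .\end{aligned}$$

Here we used $2g_uR[f]_u\preccurlyeq g_u^2+R[f]_u^2$ and $2g_uf_h\preccurlyeq\lambda g_u^2+\lambda^{-1}f_h^2$, followed by (i) and (2). Subtract $\|g\|^2_w$ and note that $\mathbf 1\in W(n)$. By (7) and (iii),

$$\varphi_{s+1}^{d+1}(\sigma)\le k\,\varphi_s^d(1)+\lambda k\,\varphi_{s+1}^d(\sigma/k)+\frac\sigma{\lambda k}\,\varphi_s^d(n).$$

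Minimizing over $\lambda$ proves the lemma. ■

The third recursion leaves a small set by a double step and pays the factor $k$ only once.

**Lemma 4.3** *If $k\ge D$, then*

$$\varphi_{s+2}^{d+1}(k/D)\le\frac{3k}D\,\varphi_{s+1}^d(1)+12n\,\varphi_s^d(1)+3k\,\varphi_s^d(D^2).$$

**Proof.** Let $w\in W(k/D)$ and let $A=R+B$ be a splitting for $w$. The vector $z$ with $z_v=\sum_u\mu_uw_uB_{uv}$ has entries at most one and satisfies $|z|\le D|w|\le k$. So $z\in W(k)$. Every row $A_u$ lies in $W(k)$ as well.

Fix splittings of $A$ for $z$ and for each $A_u$. Let $B^u$ be the entrywise minimum of the second parts of the splittings for $z$ and for $A_u$, and let $R^u=A-B^u$. All rows of $R^u$ lie in $W(2)$. We have $f^{s+2}_u=p_u+p'_u+p''_u$ with

$$p_u=R[f^{s+1}]_u,\qquad p'_u=B[R^u[f]]_u,\qquad p''_u=B[B^u[f]]_u .$$

Consequently,

$$\|f^{s+2}\|_w^2\preccurlyeq3\sum_u\mu_uw_u\left(p_u^2+p_u'^{\,2}+p_u''^{\,2}\right).$$

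By (6) we have $p_u^2\preccurlyeq\varphi_{s+1}^d(1)\kappa^d$. Two applications of (6), together with (i) and (5), give

$$p_u'^{\,2}\preccurlyeq D\sum_vB_{uv}\mu_v\,R^u[f]_v^2\preccurlyeq4D^2\varphi_s^d(1)\,\kappa^d .$$

Since $|w|\le k/D$ and $kD=n$, these estimates account for the first two terms of the claim.

For the third term put $M_{uh}=\sum_vB_{uv}\mu_vB^u_{vh}$. The splitting for $A_u$ shows that $M_{uh}\le1$. Also $|M_u|\le D^2$, so $M_u\in W(D^2)$. The splitting for $z$ shows that $\sum_u\mu_uw_uM_{uh}\le1$ for every $h$. Therefore

$$z^h=\sum_u\mu_uw_uM_{uh}\,M_u\ \in\ W(D^2).$$

Now $p''_u=\sum_{v,h}B_{uv}\nu_vB^u_{vh}\nu_hf_h$. Apply (ii) with the pairs $(v,h)$ as indices, and then (i) to the middle vertices $v$. This gives $p_u''^{\,2}\preccurlyeq M[\mathbf 1]_u\|f\|_{M_u}^2$. Hence

$$\sum_u\mu_uw_u\,p_u''^{\,2}\preccurlyeq\sum_h\nu_h\|f\|^2_{z^h},$$

and (iii) completes the proof. ■

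**Solving the Recursions.**

**Lemma 4.4** *If $k\le D$, then $\varphi_s^{s+5}(\sigma)\le6^s\max(k^{s+1},\sigma D^{s-1})$ for all $s\ge0$ and $\sigma\ge k$.*

**Proof.** The case $s=0$ is (5). Assume the claim for $s$. For $k\le\sigma\le k^2$ we have $\sigma D/k\ge k$, so Lemma 4.1 gives

$$\varphi_{s+1}^{s+6}(\sigma)\le6^{s+1}\max(k^{s+2},\sigma D^s).$$

At $\sigma=k^2$ the maximum is attained by the second term. The scaling inequality in (5) therefore extends the bound to $\sigma>k^2$. ■

**Lemma 4.5** *Let $D\le k\le D^3$ and $\Lambda_s=k(6\sqrt n)^s$. For all $s\ge0$,*

(a) $\varphi_s^{2s+5}(k/D)\le\Lambda_s$,

(b) $\varphi_s^{2s+6}(\sigma)\le\Lambda_s\sqrt\sigma$ *for all $\sigma\ge k$.*

**Proof.** The hypothesis gives $n\le k^2$ and $1\le k/D\le\sqrt n$. We use induction on $s$ and prove (a) before (b). For $s=0$ both follow from (5).

We first note that (a) and (b) for an index $s$ imply

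$$\varphi_s^{2s+6}(D^2)\le D\Lambda_s. \tag{9}$$

If $D^2\ge k$, this is (b). Otherwise $1\le D^3/k\le D$, and (9) follows from (a) by scaling with $\lambda=D^3/k$.

(a) For $s=1$, rule (i) gives the bound $(k/D)D^2=n\le\Lambda_1$. For $s\ge2$ apply Lemma 4.3 with $d=2s+4$. By induction and (9),

$$\varphi_s^{2s+5}(k/D)\le3\sqrt n\,\Lambda_{s-1}+15n\,\Lambda_{s-2}=\left(\tfrac12+\tfrac{15}{36}\right)\Lambda_s\le\Lambda_s .$$

(b) Let $s\ge1$. We may assume $\sigma\le n$, since $W(\sigma)=W(n)$ for larger $\sigma$. If $\sigma\ge k^2/D$, then $\sigma D/k\ge k$. Lemma 4.1 with $d=2s+5$ gives

$$\varphi_s^{2s+6}(\sigma)\le6k\Lambda_{s-1}\sqrt{\sigma D/k}=\Lambda_s\sqrt\sigma .$$

If $\sigma<k^2/D$, then $\sigma/k<k/D$. Lemma 4.2 with $d=2s+5$ and part (a) give

$$\varphi_s^{2s+6}(\sigma)\le k\Lambda_{s-1}+2\sqrt{\sigma\,\Lambda_{s-1}\sqrt n\,\Lambda_s}\le\left(\tfrac16+\tfrac2{\sqrt6}\right)\Lambda_s\sqrt\sigma\le\Lambda_s\sqrt\sigma,$$

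where we used $k\le\sqrt{n\sigma}$. ■

**The Gap.**

**Theorem 4.6** *For all weights and capacities and every integer $t\ge1$, the gap of $(\mathrm{PQK}_{2t+6})$ over nonnegative costs is $O(n^{1/4+1/(4t)}\log n)$, with an absolute implied constant.*

**Proof.** Let $\tilde E$ be feasible and let $A$ be a sparse kernel. By Lemmas 2.1 and 3.2 it suffices to show $\mathrm{val}(A)=O(k\,n^{1/4+1/(4t)})$. If $k>D^3$, then $D<n^{1/4}$ and this follows from (3). So let $k\le D^3$.

Lemma 2.1 gives $\tilde E\kappa^j\le2^j$ for $j\le4t+12$. Put $m_j=\tilde E\sum_u\nu_uf^j_u$ for $j\le2t$. Then $m_0\le k$ and $m_1=\mathrm{val}(A)$. Since $A$ is symmetric, $m_{i+j}=\tilde E\sum_u\nu_uf_u^if_u^j$. By Cauchy–Schwarz, $m_{i+j}^2\le m_{2i}m_{2j}$ for $i,j\le t$. Define $\rho\ge0$ by $m_2=k\rho^2$. Then

$$\mathrm{val}(A)\le k\rho,\qquad m_{2j}\ge k\rho^{2j}\quad(1\le j\le t), \tag{10}$$

where the second inequality follows from the log-convexity of $m_0,m_2,\dots,m_{2t}$. It remains to bound $\rho$, which we may assume positive.

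*Case 1: $k\ge D$.* By (10) and Lemma 4.5(b) with $\sigma=n$,

$$k\rho^{2t}\le\tilde E\,\|f^t\|^2_{\mathbf 1}\le2^{2t+6}\,k\,(6\sqrt n)^t\sqrt n .$$

Hence $\rho=O(n^{1/4+1/(4t)})$.

*Case 2: $k<D$.* Let $1\le j\le t$ and $\alpha=6^{j-1}\max(k^j,D^{j-1})$. Lemma 4.4 gives $\varphi_{j-1}^{j+4}(D)\le\alpha$. Using (6) and then Cauchy–Schwarz, we obtain

$$\begin{aligned}m_{2j}&\le\tilde E\sum_u\nu_uf^1_u\,\|f^{j-1}\|^2_{A_u}\le\alpha\,\tilde E\sum_u\nu_uf_u^1\,\kappa^{j+4}\\ &\le\alpha\Big(m_2\ \tilde E\sum_u\nu_u\kappa^{2j+8}\Big)^{1/2}\le2^{j+5}\alpha\,k\rho .\end{aligned}$$

All certificates used here lie in $\Sigma_{j+6}$. By (10),

$$\rho=O\big(\max(k^j,D^{j-1})^{1/(2j-1)}\big). \tag{11}$$

Write $k=n^\beta$ with $\beta<1/2$. Choose the least $j\le t$ with $\beta\le\frac{2j-1}{4j}$, or $j=t$ if there is none. If $j\ge2$, this inequality fails for $j-1$, which means $1-\beta<\frac{2j-1}{4(j-1)}$. Thus $D^{j-1}\le n^{(2j-1)/4}$, and this is trivial for $j=1$.

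If the inequality holds for $j$, then also $k^j\le n^{(2j-1)/4}$, and (11) gives $\rho=O(n^{1/4})$. Otherwise $j=t$ and $k^t\le n^{t/2}$. Then (11) gives $\rho=O(n^{1/4+1/(8t-4)})$, and $8t-4\ge4t$. ■

Taking $t=\lceil1/\varepsilon\rceil$ for fixed $\varepsilon\in(0,1]$ gives size $n^{O(1/\varepsilon)}$ and gap $O(n^{1/4+\varepsilon})$. Taking $t=\lceil\log n\rceil$ gives size $n^{O(\log n)}$ and gap $O(n^{1/4}\log n)$. For unit weights at most one class occurs in Lemma 3.2, so the factor $\log n$ can be dropped.

## 5 Lower Bounds for Unit Weights

In this section $a=\mathbf 1$ and $b=2k$, where $k=\lfloor\sqrt{n/2}\rfloor$. Since every gap is at least one, we may assume that $n$ is large.

**Random Costs and Factorizations.**

Choose $k^2$ left items and $k^2$ right items, and divide each side into $k$ blocks of $k$ items. Let $x$ select one uniformly random item from each block. Independently, let $G$ be the random bipartite graph between the two sides with edge probability $p=1/k$. The cost function is $g(x)=\sum_{u,v}G_{uv}x_ux_v$, where $u$ runs over the left and $v$ over the right items.

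Call $G$ *good* if its optimum is at most $\tau=4k\log_2n$, and *bad* otherwise. A set of $2k$ items spans at most $k$ edges in expectation. By Chernoff's bound it spans more than $\tau$ edges with probability at most $2^{-\tau}$. Hence $G$ is bad with probability at most $n^{-2k}$.

Consider a relaxation of size $r$ with finite gap $\gamma$. Put $\theta=\gamma\tau$, $\bar r=r+1$ and $\ell=\lceil10\log_2(\bar rn)\rceil$. On every good $G$ the relaxation has value at most $\theta$. The factorization theorem ([20, 11, 6]; see [18, Theorem 2.4]) then gives positive semidefinite matrices $F(G)$ and $H(x)$ of order at most $\bar r$ with $1-g(x)/\theta=\mathrm{tr}(F(G)H(x))$ for good $G$ and feasible $x$. For a linear relaxation they are diagonal.

We rescale the factors, as in [7]. Restrict to the span of the ranges of the $H(x)$. Apply a congruence after which the identity has maximal determinant in the convex hull of the $H(x)$; in the linear case this congruence is diagonal. Maximality gives $\mathrm{tr}\,H(x)\le\bar r$. Since the identity is a convex combination of the $H(x)$, we also get $\mathrm{tr}\,F(G)\le1$. Setting $F(G)=0$ for bad $G$, we have for all $G$

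$$1-g(x)/\theta=\mathrm{tr}(F(G)H(x))+\mathbf 1_{\rm bad}(G)\,(1-g(x)/\theta). \tag{12}$$

**Linear Relaxations.**

The following is an entropy argument in the spirit of [8].

**Theorem 5.1** *For unit weights and $b=2\lfloor\sqrt{n/2}\rfloor$, every linear relaxation of size $r$ has gap $\Omega(n^{1/2}/\log^3(rn))$.*

**Proof.** Let

$$\Psi=\sum_{u,v}(G_{uv}-p)(x_u-p)(x_v-p).$$

Then $|\Psi|\le n^2$, $E\Psi=0$ and $E\,\Psi g=k(1-p)^3$.

Let $E'$ refer to any distribution under which $G$ and $x$ are independent and each has density at most $e^\ell$ with respect to its original law. We claim that

$$E'\Psi\ge-O(\ell^2/k). \tag{13}$$

Write $E'G_{uv}=p(1+\delta_{uv})$. The new law of $G$ has relative entropy at most $\ell$. As the original law is a product, the relative entropies of the marginals also sum to at most $\ell$. That of $G_{uv}$ is at least $\frac p3\min(\delta_{uv}^2,|\delta_{uv}|)$. With $w_{uv}=\min(\delta_{uv},1)\in[-1,1]$ we obtain

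$$p\sum w_{uv}^2\le3\ell,\qquad p\sum(\delta_{uv}-w_{uv})\le3\ell .$$

Since $(x_u-p)(x_v-p)\ge-p$, it follows that $E'\Psi\ge pE'Z-3\ell p$, where

$$Z=\sum_u(x_u-p)\xi_u,\qquad \xi_u=\sum_vw_{uv}(x_v-p).$$

Under the original law, $\xi_u$ is a sum of independent centered terms, one for each right block. They are bounded by $2$ and have total variance at most $3\ell$. By the inequalities of Bernstein and Hoeffding, each of the bounds $|\xi_u|=O(\ell)$ and $\xi_u^2=O(\ell\sum_vw_{uv}^2)$ fails with probability at most $e^{-3\ell}$.

Condition on right blocks for which all these bounds hold. Then $Z$ is a sum of independent centered terms of size $O(\ell)$, with total variance at most $p\sum\xi_u^2=O(\ell^2)$. By Bernstein's inequality, $|Z|=O(\ell^2)$ outside an event of total probability at most $3ne^{-3\ell}$. The density bound and $|Z|\le n^2$ give $E'|Z|=O(\ell^2)$, which proves (13).

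Multiply (12) by $\Psi$ and take expectations. Let $F_i$ and $H_i$ be the diagonal entries of the factors. The bad graphs contribute $O(1/k)$ in absolute value. So do, in total, the indices with $EF_i\le e^{-\ell}$ or $EH_i\le\bar re^{-\ell}$. For every other index, (13) applies to the densities $F_i/EF_i$ and $H_i/EH_i$. Since $\sum_iEF_i\,EH_i\le1$, we get

$$k(1-p)^3/\theta=O(\ell^2/k).$$

Thus $\gamma=\theta/\tau=\Omega(k/(\ell^2\log n))$. ■

**Semidefinite Relaxations.**

We use the Fourier expansion for the law of $G$; see [17]. Its orthonormal characters are $\chi_U=\prod_{uv\in U}(G_{uv}-p)/\sqrt{p(1-p)}$. We write $h^{=i}$ and $h^{\le i}$ for the parts of $h$ of degree exactly $i$ and at most $i$.

A *restriction* $\pi$ with parameter $\eta$ leaves each coordinate free with probability $\eta$ and fixes the others at random according to their law. The noise operator $T_\eta h=E_\pi h_\pi$ multiplies $\chi_U$ by $\eta^{|U|}$. All these operations act entrywise on matrices.

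Bourgain's projection theorem ([5]; see [17, Theorem 10.39]) states that $\|h^{\le i}\|_8\le c^i\|h\|_8$ on every finite product probability space, with an absolute constant $c$. Hence $\|h^{=i}\|_8\le c_0^i\|h\|_\infty$ for an absolute constant $c_0$.

The variance decomposition in the next proof is due to Kothari and Lin [14]. Restrictions and Bourgain's theorem make the estimate independent of the bias $p$.

**Lemma 5.2** *There is an absolute constant $c_1>0$ with the following property. Let $F(G)$ be matrices of order at most $\bar r$ with $0\preceq F\preceq I$, let $\ell\ge1$ be an integer, and let $\eta=c_1/\ell$. Then there is a matrix polynomial $\tilde F$ of degree at most $2\ell$, positive semidefinite at every $G$, such that each entry of $T_\eta F-\tilde F$ has $L^2$ norm at most $3\bar r\,4^{-\ell}$.*

**Proof.** Put $\zeta=e^{-1/\ell}$, $F_0=F$, and

$$S_j=T_\zeta(F_j^{1/2}),\qquad F_{j+1}=T_\zeta F_j-S_j^2 .$$

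We have $0\preceq F_j\preceq4^{-j}I$ by induction. Indeed, $F_{j+1}$ is the variance of $F_j^{1/2}$ under the noise, so

$$0\preceq F_{j+1}\preceq T_\zeta\big((F_j^{1/2}-2^{-j-1}I)^2\big)\preceq4^{-j-1}I .$$

Unrolling the recursion and applying $T_{e\eta}$ gives

$$T_\eta F=\sum_{j<\ell}T_{\eta_j}(S_j^2)+T_{e\eta}F_\ell,\qquad \eta_j\le e\eta .$$

Let $h$ be an entry of $S_j$. Then $h=T_\zeta h_0$ with $|h_0|\le2^{-j}$. For a restriction $\pi$ with parameter $\eta_j$,

$$E_\pi\|h_\pi^{=i}\|_2^2\le\sum_U\hat h_0(U)^2\,e^{-2|U|/\ell}\,\frac{(\eta_j|U|)^i}{i!}\le4^{-j}(\eta_j\ell/2)^i .$$

From now on take norms over $\pi$ and $G$ jointly. Hölder's inequality gives $\|\cdot\|_4\le\|\cdot\|_2^{1/3}\|\cdot\|_8^{2/3}$. Hence, if $c_1$ is small enough,

$$\|h_\pi^{=i}\|_4\le2^{-j}(ec_1/2)^{i/6}c_0^{2i/3}\le2^{-j}4^{-i}.$$

Put $P_{j,\pi}=(S_{j,\pi})^{\le\ell}$, a symmetric matrix. The entries of $S_{j,\pi}-P_{j,\pi}$ have $L^4$ norm at most $2^{-j}4^{-\ell}/3$, and those of $P_{j,\pi}$ have $L^4$ norm at most $2^{1-j}$. By the identity $S^2-P^2=S(S-P)+(S-P)P$, the entries of $S_{j,\pi}^2-P_{j,\pi}^2$ have $L^2$ norm at most $\bar r\,4^{-j-\ell}$. Therefore $\tilde F=\sum_{j<\ell}E_\pi P_{j,\pi}^2$ has the required properties. ■

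We test (12) against the low degree part of a planted distribution. This idea comes from pseudocalibration [1, 13]; a related test is used in [18].

**Theorem 5.3** *For unit weights and $b=2\lfloor\sqrt{n/2}\rfloor$, every semidefinite relaxation of size $r$ has gap $\Omega(n^{1/4}/\log^3(rn))$.*

**Proof.** Take $\eta$ and $\tilde F$ from Lemma 5.2 and put

$$\Delta(G,x)=1-T_\eta g(x)/\theta-\mathrm{tr}(\tilde F(G)H(x)),$$

where $T_\eta$ acts on $G$. Applying $T_\eta$ to (12) and expanding entrywise gives $\Delta=\sum_i\phi_i(G)\psi_i(x)$ with

$$\sum_i\|\phi_i\|_2\|\psi_i\|_\infty\le3\bar r^{\,4}4^{-\ell}+n^{2-k}\le e^{-3/2}.$$

As $\Delta$ has degree at most $2\ell$ in $G$, we may replace each $\phi_i$ by $\phi_i^{\le2\ell}$.

Let $E^*$ refer to the following distribution. Choose $x$ as before, and then raise the edge probability between selected items to $p+q$, where $q=\sqrt{p(1-p)}/(2\ell)$. If the edge set $U$ covers $v(U)$ items, then

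$$|E^*\chi_U\psi_i|\le(2\ell)^{-|U|}k^{-v(U)}\|\psi_i\|_\infty .$$

For $|U|\le2\ell$ we have $v(U)\le4\ell$, and at most $4\ell^2$ edges are possible on that many items. Hence

$$\sum_{|U|\le2\ell}(2\ell)^{-2|U|}k^{-2v(U)}\le\sum_{v\le4\ell}\binom{2k^2}{v}k^{-2v}\Big(1+\frac1{4\ell^2}\Big)^{4\ell^2}\le e^3 .$$

By Cauchy–Schwarz, $|E^*\Delta|\le1$. Since $\mathrm{tr}(\tilde FH)\ge0$, it follows that $E^*T_\eta g\le2\theta$. On the other hand, $E^*T_\eta g=(p+\eta q)k^2$. Therefore

$$\gamma=\frac\theta\tau\ge\frac{\eta qk^2}{2\tau}=\Omega\Big(\frac{\sqrt k}{\ell^2\log n}\Big). \qquad ■$$

**Corollary 5.4** *Consider the numbers $\alpha$ such that every knapsack constraint on $n$ items has a relaxation of size polynomial in $n$ with gap $O(n^\alpha)$ over nonnegative costs. Their infimum is $1/4$ for semidefinite relaxations and $1/2$ for linear relaxations.*

**Proof.** Combine Theorems 4.6 and 5.3, and Proposition 3.3 and Theorem 5.1. ■

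## 6 Conclusions

For nonnegative costs, the preference for semidefinite programming in [12] is justified in the worst case. The relaxation computed there already has gap $O(n^{1/3}\log n)$, while linear relaxations of size $\exp(n^{o(1)})$ have worst case gap at least $n^{1/2-o(1)}$. Passing from the square of the knapsack constraint to higher powers brings the exponent arbitrarily close to $1/4$. No other system of cuts or additional variables improves this exponent, provided it has size $\exp(n^{o(1)})$ and does not depend on the costs.

These are statements about gaps. We have not studied rounding, and the orders required by Theorem 4.6 are too large for computation. It remains open whether a single relaxation of polynomial size attains the gap $n^{1/4}\log^{O(1)}n$, and how the optimal exponent for unit weights depends on the capacity.

## References

[1] B. BARAK, S. HOPKINS, J. KELNER, P. KOTHARI, A. MOITRA and A. POTECHIN. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM Journal on Computing*, 48:687–735, 2019.

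[2] A. BHASKARA, M. CHARIKAR, E. CHLAMTÁČ, U. FEIGE and A. VIJAYARAGHAVAN. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *Proceedings of STOC*, 2010. arXiv:1001.2891.

[3] A. BHASKARA, M. CHARIKAR, V. GURUSWAMI, A. VIJAYARAGHAVAN and Y. ZHOU. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. *Proceedings of SODA*, 2012. arXiv:1110.1360.

[4] G. BLEKHERMAN, A. RAYMOND, M. SINGH and R. R. THOMAS. Simple graph density inequalities with no sum of squares proofs. *Combinatorica*, 40:455–471, 2020.

[5] J. BOURGAIN. Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1979–1980.

[6] G. BRAUN, S. FIORINI, S. POKUTTA and D. STEURER. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40:756–772, 2015.

[7] J. BRIËT, D. DADUSH and S. POKUTTA. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153:179–199, 2015.

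[8] S. O. CHAN, J. R. LEE, P. RAGHAVENDRA and D. STEURER. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

[9] U. FEIGE, G. KORTSARZ and D. PELEG. The dense $k$-subgraph problem. *Algorithmica*, 29:410–421, 2001.

[10] U. FEIGE and M. SELTSER. On the densest $k$-subgraph problem. Technical report, Weizmann Institute of Science, 1997.

[11] J. GOUVEIA, P. A. PARRILO and R. R. THOMAS. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[12] C. HELMBERG, F. RENDL and R. WEISMANTEL. A semidefinite programming approach to the quadratic knapsack problem. *Journal of Combinatorial Optimization*, 4:197–215, 2000. ZIB Preprint SC 96-10.

[13] C. JONES, A. POTECHIN, G. RAJENDRAN and J. XU. Sum-of-squares lower bounds for densest $k$-subgraph. *Proceedings of STOC*, 2023. arXiv:2303.17506.

[14] P. K. KOTHARI and A. D. LIN. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

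[15] J. B. LASSERRE. An explicit equivalent positive semidefinite program for nonlinear 0-1 programs. *SIAM Journal on Optimization*, 12:756–769, 2002.

[16] J. R. LEE, P. RAGHAVENDRA and D. STEURER. Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC*, 2015.

[17] R. O'DONNELL. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] N. PELLERITI and S. POKUTTA. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[19] R. TAYLOR. Approximation of the quadratic knapsack problem. *Operations Research Letters*, 44:495–497, 2016.

[20] M. YANNAKAKIS. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
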